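# The Price of Transitivity in Decision Rules for the Choice of Neighbors

Claude

*Autonomous unpublished manuscript*

Penalized likelihood rules for choosing the neighbors in a random field model are preferred to pairwise tests partly because their decisions are transitive. We determine what this property costs for uniformly stable Gaussian autoregressive fields on an $N\times N$ torus. The cost is measured by the discrepancy needed, in the worst case, to detect $d$ omitted neighbors. Suppose that neighborhoods of bounded size are drawn from $N^{b+o(1)}$ candidate lags, and that each nested comparison overfits with probability at most $N^{-a+o(1)}$. To first order, pairwise tests need $2a\ln N$, and the best transitive rule needs $2[a+(d-1)\min(a,b)]\ln N$. Hence the simplified rule of Kashyap, Chellappa and Ahuja is optimal among transitive rules with its overfitting exponent when $b\ge1$, and can be improved by a factor $d$ on the eight nearest neighbors. For one-sided models with unlimited candidates, compared at a fixed asymptotic level $\alpha\le1/4$ and power $1/2$, we find the order of the optimum for all $d$ and $\alpha$. For $d\ge1/\alpha$ it is $\sqrt{d/\alpha}$, against $\sqrt{d\ln(1/\alpha)}$ for pairwise tests. Its constant tends to $0.636\ldots$ as $d\to\infty$ and then $\alpha\to0$.

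## 1. INTRODUCTION

An autoregressive model of an image expresses each gray level through the gray levels at a few neighboring sites. These sites have to be chosen from the data. Kashyap, Chellappa and Ahuja [1], following [2], weigh three ways of choosing them:

(1) a significance test for each pair of neighborhoods [3],

(2) Akaike's criterion,

(3) a Bayesian rule, which they simplify to a penalty of $2\ln N$ per neighbor, as in Schwarz [4].

They object to the first method on two grounds: it is not consistent, and its preferences may form a cycle. The first defect can be removed by letting the level tend to zero. The second cannot be removed so easily, and transitivity has remained an argument for information criteria [5].

Transitivity also has a cost. A transitive rule that declines $d$ new neighbors one after another must decline them together, however strong their joint evidence is. The rule can escape this by looking ahead to other candidates when it judges a pair. But looking ahead may fail when the weak neighbors are hidden among many useless ones.

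In this paper we compute the cost. The lower bounds hold for every rule that ranks the neighborhoods, including randomized rules and rules that make no use of likelihoods. Each lower bound is matched by an explicit rule. We obtain three conclusions.

First, with at least $N$ candidate lags, no transitive rule with the same overfitting exponent improves on the simplified rule of [1]. Pairwise tests nevertheless detect $d$ omitted neighbors at $1/d$ of the discrepancy.

Second, on the $2^8$ neighborhoods singled out in [1], a different transitive rule recovers the whole factor $d$.

Third, for one-sided models at a fixed level $\alpha$ and many omitted neighbors, transitivity replaces $\ln(1/\alpha)$ by $1/\alpha$ in the detection threshold. Here no ordinary penalized likelihood has the optimal order, but a randomly rounded one does.

Section 2 describes the models. Section 3 treats rules whose probability of overfitting tends to zero, and Section 4 treats one-sided models at a fixed level. Earlier work and the limits of the results are discussed in Section 5. The proofs are in the appendices.

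## 2. RANDOM FIELD MODELS AND TRANSITIVE RULES

A neighborhood $Q$ is a finite set of nonzero lags in $\mathbb Z^2$. The model with parameter $\theta=(\phi,\rho)$ is

$$y(s)+\sum_{q\in Q}\phi_q\,y(s+q)=\sqrt\rho\,u(s),\qquad s\in(\mathbb Z/N)^2,\tag{2.1}$$

where the $u(s)$ are independent standard normal variables. Put

$$A_\phi(\lambda)=1+\sum_{q\in Q}\phi_qe^{iq\cdot\lambda},\qquad T_\theta=|A_\phi|^2/\rho .$$

If $z(\lambda)$ is the unitary finite Fourier transform of the image, the density satisfies

$$2\ln p_\theta=\sum_\lambda\big(\ln T_\theta-T_\theta|z|^2\big)-N^2\ln2\pi,\tag{2.2}$$

the sum being over the $N^2$ Fourier frequencies. This is the density used in [1]. The periodic boundary in (2.1) makes it exact; see also [6].

Fix $\eta\in(0,1)$. The class $C(Q)$ of possible true parameters is defined by

$$\sup_\lambda|A_\phi-1|\le1-\eta,\qquad \eta\le\rho\le1/\eta .$$

This is a uniform version of the homogeneity condition of [1]. Zero coefficients are allowed, so $C(Q)\subset C(Q')$ when $Q\subset Q'$.

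The *fit* $G(Q)$ is the supremum of (2.2) over all $\phi\in\mathbb R^Q$ and $\rho>0$. The simplified rule of [1, Eq. (3.13)] ranks neighborhoods by

$$G(Q)-2|Q|\ln N.\tag{2.3}$$

The *discrepancy* of $Q$ from $\theta$ is twice the least Kullback–Leibler divergence,

$$D(\theta,Q)=\inf_{\theta'}K(T_{\theta'}/T_\theta-1),\qquad K(h)=\sum_\lambda\big(h-\ln(1+h)\big),$$

where $\theta'$ ranges over the same set as in $G(Q)$.

A *decision rule* declares, for each pair $Q\subsetneq Q'$, whether $Q'$ is preferred. We then write $Q'\succ Q$. The rule may use the whole image and may be randomized. It is *transitive* if its declarations come from a single ranking of all candidate neighborhoods. For $Q\subsetneq Q'\subsetneq Q''$ a transitive rule satisfies

$$Q''\succ Q\quad\Longrightarrow\quad Q''\succ Q'\ \text{ or }\ Q'\succ Q.\tag{2.4}$$

When we rank by a score, higher scores come first. Ties are broken in favor of fewer neighbors, and then by a fixed order.

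## 3. DECISION RULES WITH VANISHING PROBABILITY OF OVERFITTING

Let $W=W_N$ be a set of nonzero lags with $\|q\|_\infty<N/4$ and $|W|=N^{b+o(1)}$, where $b\ge0$. The lags may point in all directions. Fix integers $1\le d\le M$, with $M\le|W|$. The candidate neighborhoods are the subsets of $W$ with at most $M$ members.

A rule has *exponent* $a>0$ if

$$\sup\{P_\theta(Q'\succ Q):\ Q\subsetneq Q',\ \theta\in C(Q)\}\le N^{-a+o(1)}.$$

Its *threshold* $\tau(d)$ is the infimum of the numbers $\tau$ for which $P_\theta(Q'\succ Q)\to1$ uniformly over

$$Q\subset Q',\qquad|Q'\setminus Q|=d,\qquad\theta\in C(Q'),\qquad D(\theta,Q)\ge2\tau\ln N.$$

Put $c=\min(a,b)$ and define

$$F(Q)=\frac{G(Q)}{2\ln N}-c|Q|,\qquad S(Q)=\min\Big\{F(Q),\ \max_{Q''\supseteq Q}F(Q'')-(a-c)\Big\},\tag{3.1}$$

where $Q''$ ranges over the candidates.

**THEOREM 1.** (a) *The least threshold of a rule with exponent $a$ is $a$.*

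(b) *The least threshold of a transitive rule with exponent $a$ is*

$$a+(d-1)\min(a,b).$$

*Ranking by $S$ attains it for all $d\le M$ at once.*

(c) *The rule (2.3) has exponent $1$, and no larger exponent. Its threshold is $d$, whatever $b$ is.*

The proof is in Appendix I.

*Comments.* (1) The formula in (b) has a simple reading. The first omitted neighbor pays for the probability of overfitting. Each further one pays either the same amount or the cost of being located among the candidates, whichever is less.

(2) For $d\ge2$, the rule (2.3) is optimal among transitive rules with exponent $1$ exactly when $b\ge1$.

EXAMPLE 1. A large window. Let $W$ be the square window of radius $\sqrt N$, so that $b=1$. For $a=1$ the score (3.1) gives the same ranking as (2.3). Both need discrepancy $2d\ln N$, and no transitive rule with exponent $1$ needs less. Pairwise tests with exponent $1$ need only $2\ln N$.

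EXAMPLE 2. The eight nearest neighbors. Here $b=0$ and $M=8$. For $a=1$, the first choice of (3.1) is a smallest $Q$ with

$$G(Q)\ge G(W)-2\ln N.$$

The ranking is transitive and has the same exponent as (2.3). Its threshold is $1$ for every $d\le8$.

## 4. SPECIAL CASE (ONE-SIDED MODELS AT A FIXED LEVEL)

We now keep the level fixed, as in classical testing, and study all values of $d$. The candidates are all neighborhoods whose lags have nonpositive coordinates and satisfy $\|q\|_\infty<N/4$. Every fixed neighborhood in this quadrant is a candidate for large $N$.

As in [1, Section 5], the fit and the discrepancy take the least squares form

$$G_1(Q)=-N^2\ln\Big(\min_{\phi\in\mathbb R^Q}N^{-2}\sum_\lambda|A_\phi z|^2\Big),\qquad D_1(\theta,Q)=N^2\ln(\rho_Q/\rho).$$

Here $\rho_Q$ is the error variance of the best linear prediction of $y(0)$ from $y(q)$, $q\in Q$, in the infinite field with parameter $\theta$.

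A rule has *level* $\alpha$ if, for each fixed pair $Q\subsetneq Q'$,

$$\limsup_{N\to\infty}\ \sup_{\theta\in C(Q)}P_\theta(Q'\succ Q)\le\alpha .$$

Its threshold $r(d)$ is the infimum of the $r$ such that, for each fixed pair $Q\subset Q'$ with $|Q'\setminus Q|=d$,

$$\liminf_{N\to\infty}\ \inf\{P_\theta(Q'\succ Q):\ \theta\in C(Q'),\ D_1(\theta,Q)\ge r\}\ge\tfrac12 .$$

Let $r^*(d,\alpha)$ be the infimum of $r(d)$ over all transitive rules of level $\alpha$.

Without transitivity this is the classical problem of detecting a Gaussian mean. For $\alpha\le1/4$ the best threshold then has order $\sqrt{d\ln(1/\alpha)}+\ln(1/\alpha)$, and the chi-square test attains it [7, 8].

*A Rounded Decision Rule*

For $j\in\mathbb Z$ put $w_j=9\cdot2^j/\alpha$, and put

$$\beta_j=1+2^{-j}\quad(j\ge0),\qquad\beta_j=2+4|j|\quad(j<0).$$

Let the $\omega_j$ be independent and uniform on $[0,1]$, the same for all $Q$. Define

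$$n_j(Q)=\Big\lfloor\frac{G_1(Q)-\beta_j|Q|}{w_j}+\omega_j\Big\rfloor.\tag{4.1}$$

Compare two neighborhoods at the largest $j$ for which their values $n_j$ differ, and prefer the larger value. By the Borel–Cantelli lemma, the values almost surely agree for all large $j$. This is a lexicographic ranking, so it is transitive.

**THEOREM 2.** *Let*

$$R(d,\alpha)=\begin{cases}d\ln\big(e/(\alpha d)\big),&\alpha d\le1,\\ \sqrt{d/\alpha},&\alpha d\ge1.\end{cases}$$

*There is an absolute constant $c_0>0$ such that, for all $d\ge1$ and $0<\alpha\le1/4$,*

$$c_0R(d,\alpha)\le r^*(d,\alpha)\le30R(d,\alpha).$$

*The rule (4.1) has level $\alpha$ and attains the upper bound for all $d$ at once.*

For many neighbors and small levels we can also find the constant. Let $\varphi$ and $\bar\Phi$ be the density and the upper tail of the standard normal law.

**THEOREM 3.** *Both the lower and the upper limit of $r^*(d,\alpha)\sqrt{\alpha/d}$ as $d\to\infty$ converge, as $\alpha\to0$, to*

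$$\kappa=\max_s\frac{\varphi(s)}{\sqrt{\bar\Phi(s)}}=0.636\ldots$$

*Comments.* (1) A ranking by $G_1(Q)$ minus a nonrandom penalty cannot have the optimal order. By (II.1) below, level $\alpha$ forces each added neighbor to cost asymptotically at least the upper $\alpha$-quantile of $\chi_1^2$. This quantile exceeds $1.3$, so the threshold grows at least linearly in $d$.

(2) No outside randomization is needed in (4.1). The fit depends only on the moduli $|z(\lambda)|$. The phase of a nonreal Fourier coefficient is uniform and independent of the moduli, so it can supply the $\omega_j$.

*A Property of All Transitive Rules*

Both lower bounds rest on the following lemma, which turns a ranking into a subadditive family of tests. Here and below $Z$ is a standard normal vector of the appropriate dimension.

**LEMMA 1.** *Suppose a transitive rule has level $\alpha$, and let $r>r(d)$. Then there are permutation-symmetric measurable functions $U_n:\mathbb R^n\to[0,1]$, $1\le n\le d$, such that*

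$$U_{n+n'}(x,x')\le U_n(x)+U_{n'}(x')\quad\text{a.e., for }n+n'\le d,\tag{4.2}$$

$$EU_n(Z)\le\alpha,\qquad EU_d(Z+\mu)\ge\tfrac12\ \text{ whenever }|\mu|^2=r.\tag{4.3}$$

Lemma 1 and Theorems 2 and 3 are proved in Appendices II, III and IV, respectively.

## 5. DISCUSSION

Later work on the choice of neighbors has addressed consistency and estimation risk; see, for example, [9, 10]. Yang [11] showed in regression that consistent selection is incompatible with minimax rates of estimation. His restriction applies to all selection rules, whereas ours separates the transitive rules from the others.

Logical relations among simultaneous tests were studied by Gabriel [12] and by Izbicki and Esteves [13]. Fey and Clarke [14] proved an Arrow-type impossibility theorem for multiple comparisons based on ranks. These works are the closest in spirit to the present one. We know of no earlier determination of the optimal detection threshold under transitivity, even for independent Gaussian means.

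Several of our devices are borrowed. Random signs and truncated second moments are standard in minimax detection [7, 8]. For $c=b$, the score $F$ is essentially the risk inflation criterion of Foster and George [15]. The first choice in Example 2 resembles Aitkin's minimal adequate sets [16]. Random partitions at many scales are familiar from metric embeddings [17]. The maximization that defines $\kappa$ also occurs in the optimal grouping of normal data [18].

The results have the following limits. They are proved for the periodic model and concern nested comparisons. The thresholds are worst-case quantities: the hard pairs in Theorem 1(b) use scattered lags, and those in Section 4 share many neighbors. A transitive rule may do better on a short list of favored pairs. We have not found the exact constant in Theorem 2 outside the regime of Theorem 3.

## APPENDIX I

We prove Theorem 1. Inner products and norms $\|\cdot\|$ are unnormalized sums over the frequencies. Put $\xi=1-T_\theta|z|^2$. If $T_{\theta'}=(1+h)T_\theta$, then (2.2) gives

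$$2\ln(p_{\theta'}/p_\theta)=\langle h,\xi\rangle-K(h).\tag{I.1}$$

Formula (2.2) defines a density for every positive even function $T$. Hence, for every even $h>-1$,

$$E_\theta\exp\big(\tfrac12\langle h,\xi\rangle\big)=\exp\big(\tfrac12K(h)\big).\tag{I.2}$$

**LEMMA 2.** *Fix $\tau>t>0$. The following hold uniformly over candidates $Q,Q_1$ and $\theta\in C(Q_1)$.*

(i) $P_\theta\big(G(Q)-2\ln p_\theta\ge2t\ln N\big)\le N^{-t+o(1)}$.

(ii) *If $D(\theta,Q)\ge2\tau\ln N$, then $P_\theta\big(G(Q)-2\ln p_\theta<-2t\ln N\big)\to1$.*

*Proof.* The functions $h$ that occur in fitting $Q$ lie in a space $V$ spanned by boundedly many functions $\cos(k\cdot\lambda)/T_\theta$. Since $\eta^3\le T_\theta\le4/\eta$, Parseval's identity gives $\|h\|_\infty\le C\|h\|/N$ on $V$, with $C=C(M,\eta)$. Therefore

$$K(h)=\tfrac12\|h\|^2+o(1)\qquad(h\in V,\ \|h\|\le\ln N).$$

By convexity, $K(h)\ge\frac13\|h\|\ln N$ when $\|h\|\ge\ln N$ and $N$ is large.

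For a unit vector $h\in V$ and $0\le x\le\ln N$, apply (I.2) to $xh$. Markov's inequality gives

$$P_\theta(\langle h,\xi\rangle\ge x)\le e^{-x^2/4+o(1)}.$$

Let $Y$ be half the squared norm of the projection of $\xi$ on $V$. Using an arbitrarily fine fixed net of the unit sphere of $V$, we get, for every fixed $t'>0$,

$$P_\theta(Y\ge2t'\ln N)\le N^{-t'+o(1)}.\tag{I.3}$$

Suppose $Y<2t'\ln N$ and $N$ is large. If $\|h\|\ge\ln N$, then (I.1) is at most $-\frac14(\ln N)^2$. Otherwise it is at most

$$\|h\|\sqrt{2Y}-\tfrac12\|h\|^2+o(1)\le Y+o(1).$$

Letting $t'$ increase to $t$ proves (i). In (ii), every $h$ of the second kind has $\frac12\|h\|^2\ge2\tau\ln N-o(1)$, while $Y=o_P(\ln N)$ by (I.3). The left side of the last display then gives the claim. ∎

*Upper bounds.* If $\theta\in C(Q)$, then $G(Q)\ge2\ln p_\theta$. So Lemma 2 shows that the test $G(Q')-G(Q)>2a\ln N$ has exponent $a$ and threshold at most $a$.

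Now rank by $S$. Write $F^+(Q)=\max_{Q''\supseteq Q}F(Q'')$, and suppose $Q\subsetneq Q'$ and $S(Q')>S(Q)$. Then

$$S(Q)<F^+(Q')-(a-c)\le F^+(Q)-(a-c).$$

It follows that $S(Q)=F(Q)$, and that $F(Q'')-F(Q)>a-c$ for some $Q''\supseteq Q'$. With $k=|Q''\setminus Q'|$, this implies

$$G(Q'')-G(Q)>2(a+ck)\ln N.$$

Let $\theta\in C(Q)$. If $c=b$, Lemma 2(i) bounds the probability by

$$\sum_{k=0}^{M}|W|^kN^{-a-bk+o(1)}=N^{-a+o(1)}.$$

If $c=a$, then $S=F$ and we may take $Q''=Q'$. In both cases the rule has exponent $a$.

Conversely, $S(Q')\ge F(Q')-(a-c)$ and $S(Q)\le F(Q)$. Thus $Q'\succ Q$ whenever

$$G(Q')-G(Q)>2[a+(d-1)c]\ln N.$$

Lemma 2(ii) gives the upper bound in (b). The argument for $c=a=1$ did not use the size of $W$. So (2.3) has exponent $1$ and threshold at most $d$.

*Adding one weak neighbor.* Choose $W'\subset W$ with $|W'|\ge|W|/2$ and no two opposite lags. Fix positive numbers $\tau_1,\tau_2,\ldots$, and let $q_1,q_2,\ldots$ be distinct members of $W'$. Put $Q_j=\{q_1,\ldots,q_j\}$. Let $\theta_j$ have $\rho=1$ and coefficient $\sqrt{2\tau_i\ln N}/N$ at $q_i$ for $i\le j$. Thus $\theta_0$ is white noise, and $\theta_j\in C(Q_j)$ for large $N$.

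Hold $q_1,\ldots,q_{j-1}$ fixed and write $q=q_j$. Define

$$h_q=T_{\theta_j}/T_{\theta_{j-1}}-1,\qquad f_q=p_{\theta_j}/p_{\theta_{j-1}}.$$

Uniformly in the lags,

$$h_q=2N^{-1}\sqrt{2\tau_j\ln N}\,\cos(q\cdot\lambda)+O(N^{-2}\ln N).$$

Orthogonality of the cosines gives

$$\|h_q\|^2=4\tau_j\ln N+o(1),\qquad\langle h_q,h_{q'}\rangle=o(1)\quad(q\ne q').\tag{I.4}$$

Under $\theta_j$, the variable $\ln f_q$ has mean $\frac14\|h_q\|^2+o(1)$ and variance $O(\ln N)$. Hence

$$P_{\theta_j}(f_q>N^t)\to0\qquad\text{for every }t>\tau_j.\tag{I.5}$$

If $\tau_j<t<a$, every rule with exponent $a$ therefore satisfies

$$P_{\theta_j}(Q_j\succ Q_{j-1})\le N^tP_{\theta_{j-1}}(Q_j\succ Q_{j-1})+o(1)\to0.\tag{I.6}$$

Next put $v=\ln T_{\theta_j}$, and let a bar denote the average over frequencies. Minimizing over constant spectra gives

$$D(\theta_j,\emptyset)=N^2\big(\ln\overline{e^{-v}}+\bar v\big)=\tfrac12\|v-\bar v\|^2+o(1)=2(\tau_1+\cdots+\tau_j)\ln N+o(1).\tag{I.7}$$

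For $j=1$, the argument for (I.6) applies equally to the event $Q'\succ\emptyset$, where $Q'$ is any $d$-set containing $q_1$. With (I.7), this proves the lower bound in (a), and in (b) when $c=0$.

For the same $Q'$ and any $\tau_1>0$, Lemma 2(i) and (I.5) give, under $\theta_1$,

$$G(Q')-G(\emptyset)\le G(Q')-2\ln p_{\theta_1}+2\ln f_{q_1}\le(2\tau_1+o_P(1))\ln N.$$

So the threshold of (2.3) is at least $d$. Since its threshold at $d=1$ equals $1$, part (a) excludes any exponent above $1$. This proves (c).

*Hiding the later neighbors.* Let $c>0$. Take $\tau_1<a$ and $\tau_2,\ldots,\tau_d<c$. Draw $q_1,\ldots,q_d$ uniformly from $W'$ without replacement.

Fix $j\ge2$ and $q_1,\ldots,q_{j-1}$, and choose $t$ with $\tau_j<t<b$. Put $\tilde f_q=f_q1\{f_q\le N^t\}$, and take expectations under $\theta_{j-1}$. By (I.5), $E\tilde f_q\to1$. Also $E\tilde f_q^2\le N^t$. For $q\ne q'$, (I.2) and (I.4) give

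$$E\tilde f_q\tilde f_{q'}\le Ef_qf_{q'}=\exp\tfrac12\big[K(h_q+h_{q'})-K(h_q)-K(h_{q'})\big]=1+o(1).$$

There are $N^{b+o(1)}$ choices of $q$, so the average of the $\tilde f_q$ tends to $1$ in $L^2$. The average of the $f_q$ then tends to $1$ in $L^1$. In other words, the law of the image under $\theta_j$, averaged over $q_j$, is within $o(1)$ in total variation of its law under $\theta_{j-1}$. This is uniform in $q_1,\ldots,q_{j-1}$.

For any $j\ge1$, the event $Q_j\succ Q_{j-1}$ involves only the image, the randomization of the rule, and $q_1,\ldots,q_j$. Averaging over $q_d,\ldots,q_{j+1}$ in turn, we may replace $\theta_d$ by $\theta_j$ in its probability, with error $o(1)$. By (2.4) and (I.6),

$$E_{q_1,\ldots,q_d}P_{\theta_d}(Q_d\succ\emptyset)\le\sum_{j=1}^dE_{q_1,\ldots,q_j}P_{\theta_j}(Q_j\succ Q_{j-1})+o(1)\to0.$$

By (I.7), $\tau(d)\ge\tau_1+\cdots+\tau_d$. This sum can be arbitrarily close to $a+(d-1)c$. ∎

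## APPENDIX II

We record two standard limits for one-sided models and then prove Lemma 1.

Fix $Q\subset Q'$ with $|Q'\setminus Q|=d$. If $\theta_N\in C(Q')$ and $D_1(\theta_N,Q)\to\nu\in[0,\infty]$, then

$$G_1(Q')-G_1(Q)\ \Rightarrow\ \chi^2_d(\nu),\tag{II.1}$$

the noncentral chi-square law, with $\chi_d^2(\infty)=\infty$.

To see this, use compactness to assume $\theta_N\to\theta$. In the regression of $y(s)$ on the $y(s+q)$, $q\in Q'$, the normalized Gram matrix converges in probability to the positive definite covariance matrix $\Gamma$ of the regressors. The scores are

$$N^{-1}\sum_su(s)y(s+q)=\sqrt\rho\,N^{-1}\sum_\lambda T_{\theta_N}|z|^2\,\mathrm{Re}\big(e^{iq\cdot\lambda}/A_\phi\big).$$

The terms on the right are independent apart from the symmetry $\lambda\mapsto-\lambda$. The series $1/A_\phi=\sum_k(1-A_\phi)^k$ converges geometrically and has all its lags in the quadrant. Hence the means of the scores tend to $0$ and their covariance matrix tends to $\Gamma$. Lyapunov's theorem and the usual least squares formulas give (II.1).

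Next fix $m$ lags in the quadrant, and take $\rho=1$ and $\phi=-\mu/N$ with $\mu\in\mathbb R^m$. By (I.1), the log likelihood ratio to white noise is $\mu\cdot X_N-\frac12|\mu|^2+o_P(1)$. Here $X_N$ is the vector with entries $N^{-1}\sum_sy(s)y(s+q)$, which under white noise tends in law to $N(0,I_m)$. Moreover $D_1\to|\mu_{Q'\setminus Q}|^2$ when $\mu$ is supported on $Q'$.

*Proof of Lemma 1.* The ranking of the subsets of our $m$ lags takes finitely many values. Pass to a subsequence along which it converges jointly with $X_N$ under white noise. By Le Cam's third lemma [19, Theorem 6.6], for every $\mu$ it converges in law to a randomized ranking based on one observation $X\sim N(\mu,I_m)$. This ranking has level $\alpha$. It has power at least $1/2$ when $d$ indices are added and $\mu$ is supported on them with $|\mu|^2=r$.

For $x\in\mathbb R^n$ perform the following experiment. Choose a uniformly random ordered $n$-tuple $I$ of distinct indices and set $X_I=x$. Fill the other coordinates with independent standard normal variables. Put each index outside $I$ into $Q$ independently with probability $1/2$. Define

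$$U^m_n(x)=P(Q\cup I\succ Q).$$

These functions are symmetric and satisfy (4.3).

In the experiment for $(x,x')$, let $I$ and $I'$ be the positions of $x$ and $x'$. By (2.4),

$$U^m_{n+n'}(x,x')\le P(Q\cup I\succ Q)+P(Q\cup I\cup I'\succ Q\cup I).\tag{II.2}$$

Now let $x$ and $x'$ be independent, with bounded densities $f$ and $f'$ relative to the standard normal laws.

The first event in (II.2) does not mention $I'$. Given $(I,x)$, consider the law of the pairs $(X_i,1\{i\in Q\})$, $i\notin I$. Relative to their law in the experiment defining $U^m_n(x)$, its density is the average over $I'$ of

$$2^{n'}f'(X_{I'})\,1\{I'\cap Q=\emptyset\}.$$

These terms are bounded, have mean $1$, and are independent for disjoint tuples. So their average has variance $O(1/m)$. The first probability therefore has mean $EU^m_n(x)+o(1)$ as $m\to\infty$.

The second event mentions $I$ only through $\tilde Q=Q\cup I$. The same argument, given $(I',x')$ and with the terms $2^nf(X_I)1\{I\subset\tilde Q\}$, shows that its probability has mean $EU^m_{n'}(x')+o(1)$.

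Let $U_1,\ldots,U_d$ be weak-* limits in $L^\infty$ along a common subsequence of $m$. Symmetry and (4.3) pass to the limit. We have shown that (4.2) holds after integration over every rectangle, so it holds almost everywhere. ∎

## APPENDIX III

We prove Theorem 2.

*Level of the rule (4.1).* Let $|Q'\setminus Q|=d$ and $Y=G_1(Q')-G_1(Q)$. Given the image,

$$P(Q'\succ Q)\le\min\Big\{1,\ \sum_j(Y-\beta_jd)_+/w_j\Big\}.$$

The right side is a bounded continuous function of $Y$. By (II.1), it suffices to show that $\sum_j2^{-j}E(\chi^2_d-\beta_jd)_+\le9$.

Put $V=\chi_d^2-d$. The terms with $j\ge0$ contribute

$$E\sum_{j\ge0}2^{-j}(V-2^{-j}d)_+\le E\Big[V_+\sum_{2^{-j}<V/d}2^{-j}\Big]\le\frac{2EV^2}{d}=4.$$

For $j=-i<0$, use $x_+\le(4/e)e^{x/4}$ and $Ee^{\chi_d^2/4}=2^{d/2}$. These give $E(\chi^2_d-\beta_jd)_+\le(4/e)e^{-i}$. The contribution is at most $(4/e)\sum_{i\ge1}(2/e)^i<5$.

*Power of the rule (4.1).* Suppose $Y\ge\beta_jd+w_j$ for some $j$. Then $n_j(Q')>n_j(Q)$. Since $\beta_i$ decreases with $i$, also $n_i(Q')\ge n_i(Q)$ for all $i>j$. Hence $Q'\succ Q$.

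Take $j=\lfloor\frac12\log_2(\alpha d)\rfloor$ if $\alpha d\ge1$, and $j=\lfloor\log_2(\alpha d)\rfloor$ otherwise. In both cases $\beta_jd+w_j\le d+14R$.

The variable $\chi^2_d(30R)$ has mean $d+30R$. Its variance is $2d+120R\le122R^2$, because $R\ge\sqrt d$. By Chebyshev's inequality it exceeds $d+14R$ with probability at least $1-122/256>1/2$. This probability increases with the noncentrality, so (II.1) gives $r(d)\le30R$.

*A first lower bound.* Take $r>r(d)$ and the functions of Lemma 1. Let $f$ be the density of $Z+t\epsilon$ relative to that of $Z$ in $\mathbb R^k$, where $\epsilon$ is a vector of independent random signs. Under the standard normal law,

$$Ef^3=\big(\tfrac14e^{3t^2}+\tfrac34e^{-t^2}\big)^k\le\exp\big(k\min\{3t^2,2t^4\}\big).\tag{III.1}$$

The bound by $2t^4$ is Hoeffding's lemma.

First let $k=d$ and $t^2=r/d$. Hölder's inequality and (4.3) give $\frac12\le\alpha^{2/3}(Ef^3)^{1/3}$. Thus $Ef^3\ge1/(8\alpha^2)\ge\alpha^{-1/2}$, and

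$$r\ge\max\Big\{\tfrac16\ln(1/\alpha),\ \tfrac12\sqrt{d\ln(1/\alpha)}\Big\}.\tag{III.2}$$

*Splitting the signal into groups.* Now let $L,k\ge1$ satisfy $9Lk\le d$, and put $t^2=r/(Lk)$. Let $X\in\mathbb R^d$ consist of $L$ independent *signal blocks* of length $k$ with density $f$, followed by independent standard normal coordinates. The latter include $8L$ *noise blocks* of length $k$. By (4.3), $EU_d(X)\ge\frac12$. We shall partition the coordinates into groups that each resemble noise, and apply (4.2).

Put $B=(8Ef^3)^{1/2}$. A block $x$ has type $0$ if $f(x)\le B$, and type $i\ge1$ if $2^{i-1}B<f(x)\le2^iB$. Since $Ef^2\le Ef^3$, Markov's inequality shows that a noise block has type $i\ge1$ with probability at most $4^{-i}/2$.

Process the signal blocks in turn. A signal block of type $0$ is a group by itself. For one of type $i\ge1$, draw batches of $4^i-1$ fresh noise blocks until a batch contains no block of type $i$. That batch and the signal block form one group. Each failed batch is a separate group. A batch succeeds with probability at least $1/2$.

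For the calculation, imagine an unlimited supply of noise blocks, and set $U_n=0$ for $n=0$ and $n>d$. On type $i\ge1$ we have $4^i<4f^2/B^2$. So the expected number of noise blocks used by one signal block is at most

$$\sum_{i\ge1}2\cdot4^i\,P(\text{the signal block has type }i)\le8Ef^3/B^2=1.$$

More than $8L$ are therefore needed with probability at most $1/8$. Otherwise the unused coordinates of $X$ form a last group. Given its size, that group is standard normal.

We bound the expected sum of $U$ over the groups created by one signal block.

* Type $0$ contributes at most $B\alpha$.
* For type $i\ge1$, shuffle the $4^i$ blocks of the successful group at random. This leaves $U$ unchanged. Exactly one block has type $i$, so the law of the shuffled group, restricted to this case, has density at most $2\cdot2^iB/4^i$ relative to the standard normal law. The sum over $i$ contributes at most $2B\alpha$.
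* Each batch is standard normal and independent of the decision to draw it. The expected number of batches is at most $1$. So the failed batches contribute at most $\alpha$.

The law of $X$ is absolutely continuous, so (4.2) holds almost surely for all partitions of its coordinates at once. Hence

$$\tfrac12\le\tfrac18+\alpha+L(3B+1)\alpha.$$

Since $\alpha\le1/4$ and $3B+1\le10(Ef^3)^{1/2}$, we obtain $Ef^3\ge(80L\alpha)^{-2}$. By (III.1),

$$\min\Big\{\frac{3r}{L},\ \frac{2r^2}{L^2k}\Big\}\ge2\ln\frac1{80L\alpha}.\tag{III.3}$$

*Conclusion.* If $\min(d,1/\alpha)<250$, then (III.2) already gives $r\ge c_0R$. Otherwise take

$$L=\lfloor\min(d,1/\alpha)/250\rfloor,\qquad k=\lfloor d/(9L)\rfloor.$$

Then $80L\alpha\le\min(\alpha d,1)/e$. If $\alpha d\le1$, (III.3) gives $r\ge\frac23L\ln(e/(\alpha d))$. If $\alpha d\ge1$, it gives $r\ge L\sqrt k$. Each is at least an absolute constant times $R$. ∎

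## APPENDIX IV

We prove Theorem 3. Fix $0<\varepsilon<1/2$.

*Upper bound.* Rank by the single score

$$\big\lfloor(G_1(Q)-(1+\gamma)|Q|)/w+\omega\big\rfloor,$$

with $\omega$ uniform on $[0,1]$. If $n$ added neighbors improve the fit by $Y$, they are preferred with probability $\min\{1,(Y-(1+\gamma)n)_+/w\}$.

By the $L^1$ Berry–Esseen theorem [20], the Wasserstein distance between $\chi_n^2-n$ and $\sqrt{2n}\,Z$ is at most an absolute constant $C$. With $s=\gamma\sqrt{n/2}$ we get, for every $n$,

$$E(\chi^2_n-(1+\gamma)n)_+\le\frac2\gamma\big(s\varphi(s)-s^2\bar\Phi(s)\big)+C\le\frac{\kappa^2}{2\gamma}+C.$$

The last step uses $s\varphi-s^2\bar\Phi\le\varphi^2/(4\bar\Phi)$. By (II.1), the rule has level $\alpha$ for

$$\gamma=\frac{\kappa}{2\sqrt{\alpha d}},\qquad w=\kappa\sqrt{d/\alpha}+C/\alpha .$$

Let $\nu=(1+\varepsilon)\kappa\sqrt{d/\alpha}$. As $d\to\infty$,

$$\big(\chi_d^2(\nu)-(1+\gamma)d\big)/w\ \Rightarrow\ \tfrac12+\varepsilon+\sqrt{2\alpha}\,Z/\kappa.$$

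For small $\alpha$ and then large $d$, the power exceeds $1/2$. So $r^*\le\nu$.

*An auxiliary law.* Let $s_0$ attain the maximum that defines $\kappa$. A standard normal variable conditioned to exceed $s$ has mean $H(s)=\varphi(s)/\bar\Phi(s)$, which is continuous and strictly increasing. Its variance at $s_0$ is some $\sigma^2<1$. Put

$$L=\Big\lfloor\frac{(1-\varepsilon)\bar\Phi(s_0)}{2\alpha}\Big\rfloor,\qquad\delta=\sqrt L\,H(s_0).$$

Let $\alpha$ be small, so that $L$ is large. Draw $\zeta\sim N(0,1-\sigma^2)$. Define $s$ by $H(s)=H(s_0)+\zeta/\sqrt L$ if $|\zeta|\le L^{1/4}$, and put $s=s_0$ otherwise. Given $s$, let $v_1,\ldots,v_L$ be independent standard normal variables conditioned to exceed $s$. Their joint density relative to the standard normal law is

$$g(v)=E_s\big[\bar\Phi(s)^{-L}\,1\{\min_jv_j>s\}\big].$$

This is a bounded nondecreasing function of $\min_jv_j$. The density of $L^{-1/2}\sum v_j$ relative to the standard normal law is

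$$\bar g(x)=E\big[g(Z)\ \big|\ L^{-1/2}\textstyle\sum_jZ_j=x\big].$$

Given $\zeta$, the variable $L^{-1/2}\sum v_j-\delta$ tends in law to $N(\zeta,\sigma^2)$ as $L\to\infty$, by Lyapunov's theorem. Its density is log-concave, and weak convergence of log-concave densities to a density implies convergence in total variation [21, Proposition 2]. Averaging over $\zeta$ gives the limit $N(0,1)$. Thus

$$e_L:=E\big|\bar g(Z)-e^{\delta Z-\delta^2/2}\big|\to0\qquad(\alpha\to0).\tag{IV.1}$$

*Lower bound.* Fix a small $\alpha$ and put $r=\delta\sqrt{2d}$. Suppose that $r>r^*(d,\alpha)$ for infinitely many $d$, and take the functions of Lemma 1 along this sequence.

Let $X$ be standard normal in $\mathbb R^d$. Independently, split its indices uniformly at random into sets $B_1,\ldots,B_L$ whose sizes $n_j$ differ by at most one. Put

$$V=\frac{|X|^2-d}{\sqrt{2d}},\qquad V_j=\frac{|X_{B_j}|^2-n_j}{\sqrt{2n_j}}.$$

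Apply (4.2) to this partition. In the $j$th term, drop the condition $V_j>s$ from $g$. The other $V_i$ are independent of $X_{B_j}$ and of each other, and $P(V_i>s)\to\bar\Phi(s)$ uniformly in $s$. By (4.3),

$$E\big[U_d(X)\,g(V_1,\ldots,V_L)\big]\le L\alpha\,E_s\big[1/\bar\Phi(s)\big]+o(1).\tag{IV.2}$$

The numbers $X_i^2$ have empirical variance tending to $2$, and their maximum is $o_P(\sqrt d)$. The permutation central limit theorem [22] therefore applies. It shows that the conditional law of $(V_j-V/\sqrt L)_j$ given $X$ tends in probability to the law of $(Z_j-L^{-1}\sum_iZ_i)_j$. The minimum of the limiting vector has a continuous distribution function, so the distribution functions of the minima converge uniformly. By the form of $g$, the left side of (IV.2) equals $E[U_d(X)\bar g(V)]+o(1)$.

Finally let $t^2=r/d$. The density of $Z+t\epsilon$ relative to the standard normal law in $\mathbb R^d$ is

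$$f(X)=\prod_ie^{-t^2/2}\cosh(tX_i)=\exp\big(\delta V-\delta^2/2+o_P(1)\big).$$

By (III.1), $Ef^3$ is bounded in $d$. So is $Ee^{2\delta V}$ for large $d$. Also $V$ tends to $N(0,1)$ in total variation. Hence $E|f(X)-\bar g(V)|\to e_L$. From (4.3) and (IV.2) we obtain

$$\tfrac12\le L\alpha\,E_s\big[1/\bar\Phi(s)\big]+e_L.$$

By (IV.1) and the choice of $L$, the right side tends to $(1-\varepsilon)/2$ as $\alpha\to0$. For small $\alpha$ this is a contradiction. Therefore

$$\liminf_{d\to\infty}r^*(d,\alpha)\sqrt{\alpha/d}\ \ge\ \sqrt{2L\alpha}\,H(s_0).$$

The right side tends to $\sqrt{1-\varepsilon}\,\kappa$ as $\alpha\to0$. Since $\varepsilon$ is arbitrary, the theorem follows. ∎

## REFERENCES

1. R. L. Kashyap, R. Chellappa, and N. Ahuja, Decision rules for choice of neighbors in random field models of images, *Computer Graphics and Image Processing* **15**, 1981, 301–318.
2. R. L. Kashyap, A Bayesian comparison of different classes of dynamic models using empirical data, *IEEE Trans. Automat. Control* **AC-22**, 1977, 715–727.
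3. P. Whittle, On stationary processes in the plane, *Biometrika* **41**, 1954, 434–449.
4. G. Schwarz, Estimating the dimension of a model, *Ann. Statist.* **6**, 1978, 461–464.
5. C. M. Dayton, Model comparisons using information measures, *J. Modern Appl. Statist. Methods* **2**, No. 2, 2003.
6. R. L. Kashyap and R. Chellappa, Estimation and choice of neighbors in spatial-interaction models of images, *IEEE Trans. Inform. Theory* **IT-29**, 1983, 60–72.
7. Yu. I. Ingster and I. A. Suslina, *Nonparametric Goodness-of-Fit Testing under Gaussian Models*, Springer, New York, 2003.
8. Y. Baraud, Non-asymptotic minimax rates of testing in signal detection, *Bernoulli* **8**, 2002, 577–606.
9. I. Csiszár and Z. Talata, Consistent estimation of the basic neighborhood of Markov random fields, *Ann. Statist.* **34**, 2006, 123–145.
10. N. Verzelen, Data-driven neighborhood selection of a Gaussian field, arXiv:0901.2213, 2009.
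11. Y. Yang, Can the strengths of AIC and BIC be shared?, *Biometrika* **92**, 2005, 937–950.
12. K. R. Gabriel, Simultaneous test procedures: some theory of multiple comparisons, *Ann. Math. Statist.* **40**, 1969, 224–250.
13. R. Izbicki and L. G. Esteves, Logical consistency in simultaneous statistical test procedures, *Logic J. IGPL* **23**, 2015, 732–758.
14. M. Fey and K. A. Clarke, Consistency of choice in nonparametric multiple comparisons, *J. Nonparametr. Statist.* **24**, 2012, 531–541.
15. D. P. Foster and E. I. George, The risk inflation criterion for multiple regression, *Ann. Statist.* **22**, 1994, 1947–1975.
16. M. A. Aitkin, Simultaneous inference and the choice of variable subsets in multiple regression, *Technometrics* **16**, 1974, 221–227.
17. Y. Bartal, Probabilistic approximation of metric spaces and its algorithmic applications, Proc. 37th FOCS, pp. 184–193, 1996.
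18. D. R. Cox, Note on grouping, *J. Amer. Statist. Assoc.* **52**, 1957, 543–547.
19. A. W. van der Vaart, *Asymptotic Statistics*, Cambridge Univ. Press, Cambridge, 1998.
20. L. Goldstein, Bounds on the constant in the mean central limit theorem, *Ann. Probab.* **38**, 2010, 1672–1689.
21. M. Cule and R. Samworth, Theoretical properties of the log-concave maximum likelihood estimator of a multidimensional density, *Electron. J. Statist.* **4**, 2010, 254–270.
22. J. Hájek, Some extensions of the Wald–Wolfowitz–Noether theorem, *Ann. Math. Statist.* **32**, 1961, 506–523.
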